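# The critical margin of bootstrap tests for almost goodness-of-fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost goodness-of-fit test seeks evidence that the $L^p$-distance between a distribution function and its fitted model is below a margin $\epsilon$. Baíllo and Cárcamo calibrate it with two bootstrap schemes, justified for a fixed distribution and a fixed margin. We ask how small the margin can be if the level is to hold uniformly. We consider smooth continuous models fitted by moment equations, populations whose density ratio to the fitted model is bounded above and below, and margins $\epsilon_n\gg n^{-1/2}$. For $1<p<\infty$, the first scheme keeps its level if and only if $\epsilon_n\gg n^{-1/4}$ when $p\ge2$, and $\epsilon_n\gg n^{-(p-1)/(2p)}$ when $p<2$. The second scheme has the same threshold; for $p=2$ we prove necessity only below an explicit nominal level. If $p<2$, the size of the first scheme tends to one below the threshold. If $p=1$, both schemes fail at every sufficiently small fixed margin. In contrast, the percentile bootstrap keeps its level at all margins for $p>1$, and also for $p=1$ after a correction of order $n^{-3/4}$.

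*Keywords:* Bootstrap; Empirical processes; Equivalence test; Model validation; Uniform validity.

## 1. Introduction and motivation

To validate a model, its adequacy has to be the alternative hypothesis. Tests of this kind go back to Hodges and Lehmann (1954), and have been developed for various distances by Munk and Czado (1998), Baringhaus and Henze (2017) and Dette et al. (2018), among others. Baíllo and Cárcamo (2024) introduced the *almost goodness-of-fit* (AGoF) problem

$$H_0:\ \|F-G(\theta_F)\|_p\ge\epsilon\qquad\text{vs}\qquad H_1:\ \|F-G(\theta_F)\|_p<\epsilon,\tag{1}$$

where $F$ is the population distribution function (cdf) and $G(\theta_F)$ is its representative in a parametric family. They proposed two calibrations, Bootstrap 1 and Bootstrap 2, and studied them for fixed $F$ and $\epsilon$. They also recommended reporting the smallest margin at which $H_0$ is rejected. When the model fits well, this margin is small and decreases with the sample size. It is therefore natural to ask *how small a margin these tests can certify*.

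One would expect the answer $n^{-1/2}$. For a scalar parameter, margins of larger order can be treated as fixed (Romano, 2005, Remark 3.1), and the distance in (1) is estimated at rate $n^{-1/2}$. We show that the answer is instead

$$\tau_n=n^{-(r-1)/(2r)},\qquad r=\min(p,2).\tag{2}$$

Thus $\tau_n=n^{-1/4}$ for $p\ge 2$, and $\tau_n=1$ for $p=1$. The result concerns smooth continuous models fitted by moment equations, and populations with a density ratio to the model bounded above and below. For Bootstrap 2 with $p=2$, the necessity of (2) is proved under a restriction on the nominal level.

The reason is easiest to see for $p=2$. The error of the squared statistic is a linear term in the empirical process plus a quadratic term of order $n^{-1}$. A discrepancy $F-G(\theta_F)$ of amplitude $\epsilon$ can oscillate with wavelength of order $\epsilon$ while the density stays close to that of the model. The linear term is then of order $\epsilon^2n^{-1/2}$, and it dominates only if $\epsilon\gg n^{-1/4}$. An identity for the estimating equations shows that no population in the class has a linear term of smaller order.

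The closest earlier work that we know is by Liu and Gandy (2026). They observe numerically that kernel equivalence tests based on a normal approximation over-reject at small margins. They propose a conservative bootstrap based on the triangle inequality, and prove pointwise control of its level. Kania et al. (2025) obtain minimax separation rates for tolerant tests in sequence and density models, which is a question about power. Bootstrap failure at points of non-differentiability is well known (Dümbgen, 1993; Fang and Santos, 2019). For $p>1$, however, our counterexamples lie at points of differentiability, and their distance to the model is arbitrarily many times $n^{-1/2}$. We are not aware of an earlier determination of a critical margin such as (2).

Section 2 sets out the framework. Section 3 contains the main results and a calibration that works at all margins. Section 4 discusses their scope. All proofs are in the Appendix.

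## 2. Almost goodness-of-fit tests with a small margin

### 2.1 The model framework

Fix $1\le p<\infty$. Let $\mathcal G=\{G(\theta):\theta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open. The case $k=0$ is a completely specified model. Each $G(\theta)$ has a density that is continuous and positive on a common open interval $S$, and zero elsewhere.

We use M-estimators with estimating function $T(x)-\theta$, where $T:S\to\mathbb R^k$ is continuous and $\mathrm E_{G(\theta)}T(X)=\theta$. Hence $\theta_F=\mathrm E_FT(X)$ and $\hat\theta_n=n^{-1}\sum_iT(X_i)$. This covers the method of moments and maximum likelihood in exponential families. Fix a non-empty compact set $K\subset\Theta$.

**Assumption 1.** The functions $1,T_1,\dots,T_k$ are linearly independent on every open subinterval of $S$. Each moment of $|X|+\|T(X)\|$ under $G(\theta)$ is bounded over $\theta\in K$.

**Assumption 2.** For $\theta\in K$ there is a centered score $\mathbf s_\theta\in L^2(G(\theta))^k$, with $\mathrm E_{G(\theta)}[T\mathbf s_\theta^\top]$ equal to the identity. The function $\dot G(t;\theta)=\int_{-\infty}^t\mathbf s_\theta\,\mathrm dG(\theta)$ depends continuously on $\theta\in K$ as an element of $(L^p)^k$, and

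$$\|G(\theta')-G(\theta)-\dot G(\theta)^\top(\theta'-\theta)\|_p\le C\|\theta'-\theta\|^2,\qquad\theta\in K,\ \theta'\in\Theta.\tag{3}$$

For $\theta'\notin\Theta$ we let $G(\theta')$ be a fixed member of $\mathcal G$. Then (3) holds on all of $\mathbb R^k$, with a larger constant.

The normal, exponential, gamma and beta models with maximum likelihood satisfy both assumptions. In these models the first two $\theta$-derivatives of $G(t;\theta)$ are covariances of $1_{\{X\le t\}}$ with polynomials in $T(X)$. They are therefore locally bounded by $C\sqrt{G(1-G)}$, which gives (3) for $\theta'$ near $K$. For the remaining $\theta'$, use $\|G(\theta')-1_{[0,\infty)}\|_p^p\le \mathrm E_{G(\theta')}|X|\le C(1+\|\theta'\|)$.

Assumptions 1 and 2 are in force throughout. For a fixed $\Lambda>1$, which may be as close to one as we wish, we consider the populations

$$\mathcal F=\Big\{F:\ \theta_F\in K,\ \ \Lambda^{-1}\le \frac{\mathrm dF}{\mathrm dG(\theta_F)}\le\Lambda\Big\}.$$

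We write $\mathcal M$ for any class of distributions on $S$ with $\theta_F\in K$ over which each moment of $|X|+\|T(X)\|$ is bounded. The class $\mathcal F$ is an example.

### 2.2 The tests and their size

Put $d(F)=\|F-G(\theta_F)\|_p$. Let $\hat d_n=d(\mathbb F_n)$ and $\hat d_n^*=d(\mathbb F_n^*)$, where $\mathbb F_n$ and $\mathbb F_n^*$ are the empirical cdfs of the sample and of a standard bootstrap sample. Denote by $q^*_\beta$ and $\mathrm{sd}^*$ the lower $\beta$-quantile and the standard deviation given the data. Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$. Define

$$U_1=2\hat d_n-q^*_\alpha(\hat d_n^*),\qquad U_2=\hat d_n+z\,\mathrm{sd}^*(\hat d_n^*),\qquad U_3=q^*_{1-\alpha}(\hat d_n^*).$$

The $j$-th test rejects $H_0$ when $U_j<\epsilon$. The first two tests are Bootstrap 1 and 2 of Baíllo and Cárcamo (2024), and the third is the percentile method. Their sizes are

$$\alpha_{j,n}(\epsilon)=\sup\{\mathrm P_F(U_j<\epsilon):\ F\in\mathcal F,\ d(F)\ge\epsilon\},\qquad \sup\emptyset=0.$$

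### 2.3 The variance of the test statistic

The empirical process with estimated parameters has the $L^p$-valued influence function

$$\mathbb Z_F(x)=1_{[x,\infty)}-F-\dot G(\theta_F)^\top(T(x)-\theta_F).$$

If $d(F)>0$, put $u_F=(F-G(\theta_F))/d(F)$ and $w_F=|u_F|^{p-1}\operatorname{sgn}u_F$. With $\langle w,y\rangle=\int wy$, define

$$\varphi_F(x)=\langle w_F,\mathbb Z_F(x)\rangle,\qquad\sigma^2(F)=\mathrm E_F\,\varphi_F(X)^2.$$

For $p>1$, $\sigma^2(F)$ is the asymptotic variance of $\sqrt n\,\hat d_n$.

**Proposition 1.** *If $F\in\mathcal F$ and $d(F)>0$, then $\sigma(F)\ge d(F)/\sqrt\Lambda$.*

Some lower bound on the density is needed here. If the model is the uniform law on $(0,1)$ and $F$ is uniform on the midpoints of equal cells, then $\varphi_F$ is constant on the atoms and $\sigma(F)=0$.

For $\theta_0\in K$, let $\mathbb G$ be the centered Gaussian process with the covariance of $\mathbb Z_{G(\theta_0)}(X)$, where $X\sim G(\theta_0)$. When $p=2$, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of its covariance operator.

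## 3. The critical margin

### 3.1 Bootstrap validity

**Theorem 1.** *Let $1<p<\infty$ and $\epsilon_n/\tau_n\to\infty$. For every sequence $F_n\in\mathcal F$ with $d(F_n)\ge\epsilon_n$, and for $j=1,2,3$,*

$$\frac{\sqrt n\,(U_j-\hat d_n)}{\sigma(F_n)}\xrightarrow{\ \mathrm P\ }z\qquad\text{and}\qquad\mathrm P_{F_n}(U_j<d(F_n))\to\alpha.$$

*In particular, $\limsup_n\alpha_{j,n}(\epsilon_n)\le\alpha$.*

### 3.2 Bootstrap failure

The condition on the margin cannot be relaxed, even to a large multiple of $\tau_n$.

**Theorem 2.** *Let $1<p<\infty$, $\sqrt n\,\epsilon_n\to\infty$ and $\epsilon_n=O(\tau_n)$.*

*(a) $\liminf_n\alpha_{1,n}(\epsilon_n)>\alpha$.*

*(b) $\liminf_n\alpha_{2,n}(\epsilon_n)>\alpha$, provided that $p\ne2$, or that $p=2$ and, for some $\theta_0\in K$,*

$$(1+z^2)\,\nu_1>\sum_{i\ge1}\nu_i.\tag{4}$$

Condition (4) holds in every model for small $\alpha$. For the uniform law, where $d$ is the Cramér–von Mises distance, $\nu_1/\sum\nu_i=6/\pi^2$, so $\alpha\le0.2$ suffices. The Appendix shows that $\alpha\le0.05$ suffices for the exponential model, and $\alpha\le0.01$ for the normal model.

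**Corollary 1.** *Let $1<p<\infty$ and $\sqrt n\,\epsilon_n\to\infty$. Then $\limsup_n\alpha_{1,n}(\epsilon_n)\le\alpha$ if and only if $\epsilon_n/\tau_n\to\infty$. The same is true of $\alpha_{2,n}$ if $p\neq 2$, or if $p=2$ and (4) holds.*

Below the threshold the error can be large, however small the nominal level.

**Theorem 3.** *Let $\sqrt n\,\epsilon_n\to\infty$ and $\epsilon_n=o(\tau_n)$.*

*(a) If $1\le p<2$, then $\alpha_{1,n}(\epsilon_n)\to1$.*

*(b) If $p>2$, then $\liminf_n\alpha_{1,n}(\epsilon_n)>1/3$.*

*(c) If $p=1$, then $\liminf_n\alpha_{2,n}(\epsilon_n)\ge\alpha'$, where $\alpha'>\alpha$ depends only on $\alpha$.*

**Corollary 2.** *Let $p=1$. Then $\liminf_n\alpha_{1,n}(\epsilon)\to1$ as $\epsilon\downarrow0$, and $\liminf_n\alpha_{2,n}(\epsilon)>\alpha$ for every sufficiently small fixed $\epsilon>0$.*

**Remark 1.** No finite amount of smoothness restores the rate $n^{-1/2}$. Let $s\ge1$ be an integer, and restrict $\mathcal F$ to densities whose difference from the fitted density has $C^s$-norm below a given positive constant. Theorems 2 and 3 remain true for $n^{-1/2}\ll\epsilon_n\ll n^{-\kappa}$, where

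$$\kappa=\frac{(r-1)(s+1)}{2(r-1)(s+1)+2}<\frac12 .$$

### 3.3 A test for every margin

The threshold belongs to the two calibrations, and using the other tail of the bootstrap distribution removes it.

**Theorem 4.** *(a) If $1<p<\infty$, then $\limsup_n\sup_{F\in\mathcal F}\mathrm P_F(U_3<d(F))\le\alpha$. Hence $\limsup_n\sup_{\epsilon>0}\alpha_{3,n}(\epsilon)\le\alpha$.*

*(b) If $1\le p<\infty$, then $\limsup_n\sup_{F\in\mathcal M}\mathrm P_F(U_3+n^{-3/4}<d(F))\le\alpha$.*

*(c) If $F_n\in\mathcal M$ and $\sqrt n\,(\epsilon_n-d(F_n))\to\infty$, then $\mathrm P_{F_n}(U_3+n^{-3/4}<\epsilon_n)\to1$.*

Part (b) needs no density. In the range of Theorem 1, $n^{-3/4}=o(\sigma(F_n)/\sqrt n)$, so neither version of the percentile test loses power to first order. Moreover, $U_3$ never exceeds

$$\hat d_n+q^*_{1-\alpha}\big(\|\mathbb F_n^*-G(\hat\theta_n^*)-\mathbb F_n+G(\hat\theta_n)\|_p\big),$$

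which is the analogue for (1) of the triangle-inequality bound of Liu and Gandy (2026).

Bounding the percentile of a supremum by that of one of its terms is an idea that appears in Zhao, Small and Bhattacharya (2019). The small correction in (b) is in the spirit of Andrews and Shi (2013). The additional difficulties here are that $d$ is not convex when $\theta$ is estimated, and that $\sigma(F)$ can be arbitrarily small.

## 4. Discussion

The smallest rejected margin is an upper confidence bound for $d(F)$. Our results favor computing it by the percentile method, which uses the same resamples as Bootstrap 1 and 2. The case is strongest for $p<2$ and for models that fit well.

The threshold is a worst-case order of magnitude, and it does not give a numerical cut-off for a particular sample. We have not determined the exact limiting size below the threshold for $p\ge2$, or whether Bootstrap 2 is valid there when $p=2$ and (4) fails. Discrete models, mixtures and nonlinear estimating equations are not covered.

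## Appendix (Proofs of the mathematical results)

The constants $C,c>0$ do not depend on $n$. Orders in probability refer to the joint law of the data and the resample. All arguments also apply along subsequences.

### A.1 Preliminaries

Let $b(a,x)=|a+x|^p-|a|^p-p|a|^{p-1}\operatorname{sgn}(a)\,x$. By homogeneity,

$$0\le b(a,x)\le C|x|^p\quad(p\le2),\qquad b(a,x)\asymp x^2(|a|+|x|)^{p-2}\quad(p>1).\tag{5}$$

If $\|u\|_p=1$, $w=|u|^{p-1}\operatorname{sgn}u$ and $\lambda>0$, then

$$0\le\|\lambda u+y\|_p-\lambda-\langle w,y\rangle\le C\lambda^{1-r}\|y\|_p^r.\tag{6}$$

The lower bound is Hölder's inequality. For the upper bound we may take $\lambda=1$. The middle expression is at most $2\|y\|_p$, which settles the case $\|y\|_p\ge1$. By concavity of $x^{1/p}$ it is also at most $p^{-1}\int b(u,y)$, and (5) with Hölder's inequality settles the other case.

For a sample from $F$, put

$$\mathbb G_n=\sqrt n\,\{\mathbb F_n-G(\hat\theta_n)-F+G(\theta_F)\},\qquad\mathbb G_n^*=\sqrt n\,\{\mathbb F_n^*-G(\hat\theta_n^*)-\mathbb F_n+G(\hat\theta_n)\}.$$

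For a function $\zeta$, write $\mathbb E_n\zeta=n^{-1/2}\sum_i\zeta(X_i)$ and $\mathbb E_n^*\zeta=n^{-1/2}\sum_i\{\zeta(X_i^*)-\zeta(X_i)\}$.

**Lemma A.1.** *Let the sample come from $F_n\in\mathcal M$.*

*(a) Each moment of $\|\mathbb Z_{F_n}(X)\|_p$, $\|\mathbb G_n\|_p$, $\|\mathbb G_n^*\|_p$, $\sqrt n\|\mathbb G_n-\mathbb E_n\mathbb Z_{F_n}\|_p$ and $\sqrt n\|\mathbb G_n^*-\mathbb E_n^*\mathbb Z_{F_n}\|_p$ is bounded in $n$.*

*(b) Suppose that $\mathrm E\zeta_n(X)=0$, $\mathrm E\zeta_n(X)^2\to V$ and $\mathrm E\zeta_n(X)^4=o(n)$. Then $\mathbb E_n\zeta_n$ converges weakly to $N(0,V)$. The conditional law and variance of $\mathbb E_n^*\zeta_n$ converge in probability to $N(0,V)$ and $V$.*

*(c) If $\theta_{F_n}\to\theta_0$ and $d(F_n)\to0$, then $\mathbb G_n$ and any finite number of replicates of $\mathbb G_n^*$ converge jointly in $L^p$ to independent copies of $\mathbb G$. The sums in (b) may be included, provided that the covariances of $\zeta_n(X)$ with the linear functionals of $\mathbb Z_{F_n}(X)$ converge.*

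*Proof.* (a) We have $\|\mathbb Z_F(x)\|_p\le C(1+|x|+\|T(x)\|)$. For $m\ge\max(p,2)$, the Marcinkiewicz–Zygmund inequality bounds the $m$-th absolute moments of $\sqrt n(\mathbb F_n-F_n)(t)$ and $\sqrt n(\mathbb F_n^*-\mathbb F_n)(t)$ by

$$C\,F_n(t)(1-F_n(t))\le C(1+|t|)^{-2m}.\tag{7}$$

Minkowski's integral inequality then bounds the moments of their $L^p$-norms. The moments of $\sqrt n(\hat\theta_n-\theta_{F_n})$ and $\sqrt n(\hat\theta_n^*-\theta_{F_n})$ are bounded in the same way. Now apply (3).

(b) The sample variance of $\zeta_n$ tends to $V$ by Chebyshev's inequality. Also $n^{-2}\sum_i\zeta_n(X_i)^4\to0$ in mean. Apply Lyapunov's theorem, unconditionally and conditionally.

(c) Here $F_n\to G(\theta_0)$ in $L^p$, and hence uniformly. The two processes in (7) are the uniform empirical process and its bootstrap version, composed with $F_n$. They are thus tight in $L^p$ on compact intervals, and (7) controls the tails. The parametric terms are tight by (a) and Assumption 2. The covariances of linear functionals of $\mathbb Z_{F_n}(X)$ converge by continuity and uniform integrability. Part (b) and the Cramér–Wold device identify the limit. $\square$

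For a statistic $A$ with bootstrap version $A^*$, define

$$\pi_1(A,A^*)=\mathrm P\{\mathrm P^*(A^*\le2A)<\alpha\},\qquad\pi_2(A,A^*)=\mathrm P\{A+z\,\mathrm{sd}^*(A^*)<0\}.$$

These quantities do not change if $A$ and $A^*$ are multiplied by a positive constant. For $j=1,2$,

$$\mathrm P_F(U_j<\epsilon)=\pi_j(\hat d_n-\epsilon,\ \hat d_n^*-\epsilon).\tag{8}$$

The next lemma uses the description of bootstrap convergence by replicates; see Bücher and Kojadinovic (2019).

**Lemma A.2.** *Suppose that $A_n$ and $A_n^*$ have bounded fourth moments. Suppose also that, for each $m$, $(A_n,A_n^{*1},\dots,A_n^{*m})$ converges weakly to $(A,A^{*1},\dots,A^{*m})$, where superscripts indicate conditionally independent replicates. Then $\liminf_n\pi_j(A_n,A_n^*)\ge\pi_j(A,A^*)$ for $j=1,2$.*

*Proof.* Let $\gamma$ be continuous with at most quadratic growth. The average of $\gamma(A_n,A_n^{*i})$ over $m$ replicates is within $Cm^{-1/2}$ of $\mathrm E^*\gamma(A_n,A_n^*)$ in $L^2$, uniformly in $n$. Hence finitely many such conditional means converge weakly, jointly with $A_n$. The portmanteau theorem gives the claim for $j=2$. For $j=1$, apply it to bounded continuous functions $\gamma(a,a^*)$ decreasing to $1_{\{a^*\le2a\}}$. $\square$

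### A.2 Above the threshold

*Proof of Proposition 1.* The function $T$ has the same mean under $F$ and under $G(\theta_F)$. Therefore $\mathrm E_{G(\theta_F)}\mathbb Z_F(X)=G(\theta_F)-F$, and so $\mathrm E_{G(\theta_F)}\varphi_F=-d(F)$. It follows that

$$d(F)^2\le\mathrm E_{G(\theta_F)}\varphi_F^2\le\Lambda\,\sigma^2(F).\qquad\square$$

For a sequence $F_n\in\mathcal M$ with $d_n=d(F_n)>0$, abbreviate $\sigma_n=\sigma(F_n)$, $w_n=w_{F_n}$ and $\lambda_n=\sqrt n\,d_n$. Put $\eta=1/(2p+4)$.

Suppose that $\sigma_n\ge n^{-1/2+\eta}$. Truncation at $n^{\eta/2}$ gives $\mathrm E\varphi_{F_n}^4\le n^\eta\sigma_n^2+O(n^{-2})$. Thus $\zeta_n=\varphi_{F_n}/\sigma_n$ satisfies Lemma A.1(b) with $V=1$. By Lemma A.1(a),

$$\langle w_n,\mathbb G_n\rangle/\sigma_n=\mathbb E_n\zeta_n+o(1),\qquad\langle w_n,\mathbb G_n^*\rangle/\sigma_n=\mathbb E_n^*\zeta_n+o(1)\quad\text{in mean square.}\tag{9}$$

*Proof of Theorem 1.* By Proposition 1, $\sigma_n/\tau_n\to\infty$, so (9) applies. Moreover,

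$$\sigma_n\lambda_n^{r-1}\ge c\,(d_n/\tau_n)^r\to\infty.$$

Apply (6) with $y=\mathbb G_n$ and with $y=\mathbb G_n+\mathbb G_n^*$. We obtain, in mean square,

$$\sqrt n(\hat d_n-d_n)/\sigma_n=\mathbb E_n\zeta_n+o(1),\qquad\sqrt n(\hat d_n^*-\hat d_n)/\sigma_n=\mathbb E_n^*\zeta_n+o(1).$$

The conditional quantiles and standard deviation of the second quantity therefore converge in probability to those of $N(0,1)$. Both assertions follow. $\square$

### A.3 Oscillating populations

Fix $\theta_0\in K$, and write $G_0=G(\theta_0)$, with density $g$. Let

$$\mathcal H=\Big\{h\in C_c^\infty(S):\ \int Th'=0\Big\}.$$

By Assumption 1, the map $h\mapsto\int Th'$ is onto $\mathbb R^k$ even when $h$ is restricted to have support in a given open subinterval. Hence any function in $C_c^\infty(S)$ can be moved into $\mathcal H$ by modifying it on such a subinterval.

The process $\mathbb G$ vanishes outside $S$ and is continuous in mean square. Its standard deviation $v(t)$ is positive on $S$, because $x\mapsto\mathbb Z_{G_0}(x)(t)$ jumps at $x=t$.

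Let $I\subset S$ be a finite union of non-degenerate compact intervals. The following construction adapts the Borsuk–Ulam proof of the Hobby–Rice theorem (Pinkus, 1976).

**Lemma A.3.** *For every small $\omega>0$ there is a Lipschitz function $u$, zero outside $I$, with $\|u\|_p=1$ and the following properties. With $w=|u|^{p-1}\operatorname{sgn}u$,*

$$\int Tu'=0,\qquad\langle w,\dot G(\theta_0)\rangle=0,\qquad\sup_x\Big|\int_x^\infty w\Big|\le C\omega,$$

$$|u|\le C,\qquad|u'|\le C/\omega,\qquad\mathrm{Leb}\{t\in I:|u(t)|<a\}\le C\sqrt a\quad(a>0).$$

*The constant $C$ does not depend on $\omega$.*

*Proof.* Divide $I$ into cells with lengths in $[\omega/2,\omega]$. Given a cell and $x\in\mathbb R^{2k+2}$ with $\sum|x_i|=1$, split the cell into consecutive intervals $[t_{i-1},t_i]$ with lengths proportional to $|x_i|$. On the $i$-th interval set

$$u_x(t)=\operatorname{sgn}(x_i)\,(t-t_{i-1})(t_i-t)/\omega^2.$$

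Let $w_x=|u_x|^{p-1}\operatorname{sgn}u_x$. The map

$$x\mapsto\Big(\int Tu_x',\ \int w_x\dot G(\theta_0),\ \int w_x\Big)\in\mathbb R^{2k+1}$$

is odd, and it is continuous by dominated convergence. By the Borsuk–Ulam theorem it has a zero.

Join the resulting functions over all cells. The function obtained is bounded by $1$ and has slope at most $1/\omega$. Its absolute value is at least $\omega^{-2}$ times the squared distance to the nearest knot. There are $O(1/\omega)$ knots, which gives the measure bound and a positive lower bound for the $L^p$-norm. Normalizing completes the proof. $\square$

For a Gaussian element $Y$ with independent copy $Y^*$, write $\pi_j(f)=\pi_j(f(Y),f(Y+Y^*))$, conditioning on $Y$.

**Lemma A.4.** *Let $\sqrt n\,\epsilon_n\to\infty$, $\epsilon_n\to0$ and $\epsilon_n=O(\tau_n)$. Every subsequence has a further subsequence along which, for all $h\in\mathcal H$ and $j=1,2$,*

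$$\liminf\alpha_{j,n}(\epsilon_n)\ge\pi_j(f_h),\qquad f_h(y,x)=\Psi(h+y)-\Psi(h)+x.$$

*Here $Y=(\mathbb G,\xi)$ is a centered Gaussian element of $L^p\times\mathbb R$, and*

$$\Psi(y)=\int_{\mathbb R\setminus I}|y|^p\ \ (p<2),\qquad\Psi(y)=\int y^2\ \ (p=2),\qquad\Psi(y)=\int_I\rho\,y^2\ \ (p>2),$$

*where $\rho$ is a bounded probability density on $I$. Neither $\rho$ nor the law of $Y$ depends on $h$. If $\epsilon_n=o(\tau_n)$, then $\xi=0$.*

*Proof.* Take $u_n,w_n$ from Lemma A.3 with $\omega_n=D\epsilon_n$, and set

$$F_n=G_0+a_nu_n+h/\sqrt n.$$

Choose $a_n>0$ so that $\|a_nu_n+h/\sqrt n\|_p=\epsilon_n$. Then $|a_n-\epsilon_n|\le\|h\|_p/\sqrt n$. The density $g$ is bounded below on compact subsets of $S$. Hence, for a large constant $D$ independent of $h$, we eventually have $F_n\in\mathcal F$, with $\theta_{F_n}=\theta_0$ and $d(F_n)=\epsilon_n$.

In this proof put $\lambda_n=\sqrt n\,a_n\to\infty$ and

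$$\Psi_n(y)=p\lambda_n^{r-1}\{\|\lambda_nu_n+y\|_p-\lambda_n-\langle w_n,y\rangle\}.$$

These functions are convex and, by (6), lie between $0$ and $C\|y\|_p^r$. They are therefore equi-Lipschitz on bounded sets.

We now find their limit. Lemma A.3 implies that $\langle w_n,y\rangle\to0$ for each $y\in L^p$. Thus $\|\lambda_nu_n+y\|_p^p=\lambda_n^p(1+x_n)$, where

$$x_n=\frac{p\langle w_n,y\rangle}{\lambda_n}+\lambda_n^{-p}\int b(\lambda_nu_n,y)=o(\lambda_n^{-1})+O(\lambda_n^{-r}).$$

Since $\lambda_n^rx_n^2\to0$, expanding the $p$-th root gives

$$\Psi_n(y)=\lambda_n^{r-p}\int b(\lambda_nu_n,y)+o(1).$$

There are three cases.

- If $p<2$, then $b(a,x)\to0$ as $|a|\to\infty$, and $\lambda_n|u_n|\to\infty$ in measure on $I$. Outside $I$ the integrand is $|y|^p$. Dominated convergence gives $\Psi_n(y)\to\Psi(y)$.
- If $p=2$, the integral equals $\int y^2$.
- If $p>2$, Taylor's formula and dominated convergence give $\Psi_n(y)=\binom p2\int|u_n|^{p-2}y^2+o(1)$. Pass to a weak-* limit of the bounded weights. Its integral is positive, because $u_n$ is bounded and $\|u_n\|_p=1$. It can be normalized at the end, since $\pi_j$ is scale invariant.

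Next put $\zeta_n=p\lambda_n^{r-1}\langle w_n,\mathbb Z_{F_n}\rangle$. By Lemma A.3,

$$\sup|\zeta_n|\le C\lambda_n^{r-1}\omega_n\le C(\epsilon_n/\tau_n)^r.\tag{10}$$

Pass to a subsequence along which $\mathrm E\zeta_n^2$ converges and $\zeta_n\,\mathrm dF_n/\mathrm dG_0$ converges weakly in $L^2(G_0)$. Changing $h$ alters $\zeta_n$ and $\mathrm dF_n/\mathrm dG_0$ by terms that tend to zero uniformly, so the limits do not depend on $h$. By Lemma A.1(c), $(\mathbb G_n,\mathbb E_n\zeta_n)$ and its bootstrap replicates converge to independent copies of a Gaussian element $Y=(\mathbb G,\xi)$. If $\epsilon_n=o(\tau_n)$, then $\xi=0$ by (10).

Finally, $\lambda_n^{r-1}/\sqrt n\to0$, so Lemma A.1(a) gives

$$p\sqrt n\,\lambda_n^{r-1}(\hat d_n-\epsilon_n)=\Psi_n(h+\mathbb G_n)-\Psi_n(h)+\mathbb E_n\zeta_n+o_{\mathrm P}(1).$$

The same holds for $\hat d_n^*$, with $\mathbb G_n+\mathbb G_n^*$ and $\mathbb E_n\zeta_n+\mathbb E_n^*\zeta_n$. All these variables have bounded fourth moments. The claim follows from the extended continuous mapping theorem, Lemma A.2 and (8). $\square$

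### A.4 At and below the threshold

At the threshold the noise $\xi$ can be large. We dominate it by a larger linear term and compute the first correction to the size, in the manner of the Edgeworth analysis of the bootstrap (Hall, 1992).

Let $Y$ be a centered Gaussian element of a separable Banach space. Let $\ell$ be a continuous linear functional such that $N=\ell(Y)$ is standard normal. Write $Y=Ne+W$, where $e=\mathrm E[NY]$ and $W$ is independent of $N$. Similarly, write $Y^*=N^*e+W^*$.

**Lemma A.5.** *Let $R_\delta$ be convex functions with $|R_\delta(y)|\le C(1+\|y\|^2)$, converging pointwise to $R$ as $\delta\downarrow0$. Then*

$$\pi_j(\ell+\delta R_\delta)=\alpha+\delta\,\Phi'(z)B_j(R)+o(\delta),$$

*where*

$$B_1(R)=\mathrm ER(-2ze+W+W^*)-2\,\mathrm ER(-ze+W),$$

$$B_2(R)=-\mathrm ER(-ze+W)-z\,\mathrm E[N^*R(-ze+W+Y^*)].$$

*Proof.* Put $L=\log(1/\delta)$. Call $H$ *tame* if

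$$|H(y)|\le C(L+\|y\|)^2,\qquad|H(y)-H(y')|\le C(L+\|y\|+\|y'\|)\,\|y-y'\|.$$

By convexity and the growth bound, $R_\delta(y_0+\cdot)$ is tame, uniformly in $\|y_0\|\le L$. We claim that, for tame $H$ and $x=-z+O(\delta L^2)$,

$$\mathrm P\{N+\delta H(Y)\le x\}=\alpha+\Phi'(z)\{x+z-\delta\,\mathrm EH(-ze+W)\}+O(\delta^2L^4),\tag{11}$$

and that the same holds with strict inequality.

By Fernique's theorem, $|N|+\|W\|\le L$ outside an event of probability $O(\delta^2)$. When this bound holds, replacing $H(Y)$ by $H(-ze+W)$ can affect the event in (11) only if $N=-z+O(\delta L^2)$. In that case the replacement changes $\delta H$ by $O(\delta^2L^3)$. The probability is therefore

$$\mathrm E\,\Phi(x-\delta H(-ze+W))+O(\delta^2L^3),$$

and Taylor's formula proves (11).

Let $f=\ell+\delta R_\delta$ and suppose that $\|Y\|\le L$. Applying (11) to $Y^*$ gives

$$q^*_\alpha\big(f(Y+Y^*)-f(Y)\big)=-z+\delta\{\mathrm E^*R_\delta(Y-ze+W^*)-R_\delta(Y)\}+O(\delta^2L^4).$$

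Expanding the variance gives

$$\mathrm{sd}^*f(Y+Y^*)=1+\delta\,\mathrm E^*[N^*R_\delta(Y+Y^*)]+O(\delta^2L^4).$$

The event defining $\pi_1$ is that $f(Y)$ is below the quantile just computed. Hence, on $\{\|Y\|\le L\}$, the event defining $\pi_j$ has the form $N+\delta H_j(Y)<-z+O(\delta^2L^4)$, where

$$H_1(y)=2R_\delta(y)-\mathrm ER_\delta(y-ze+W^*),\qquad H_2(y)=R_\delta(y)+z\,\mathrm E[N^*R_\delta(y+Y^*)].$$

Both functions are tame. Apply (11) again and use dominated convergence. $\square$

Each $B_j$ is linear in $R$ and vanishes on linear functionals. In particular, $\xi$ does not contribute. For a quadratic form $Q$, direct substitution gives

$$B_1(Q)=2z^2Q(e),\qquad B_2(Q)=(1+z^2)Q(e)-\mathrm EQ(Y).\tag{12}$$

*Proof of Theorem 2.* Start with a subsequence that attains the lower limit. We choose $I$, apply Lemma A.4, and find $h$ with $\pi_j(f_h)>\alpha$. In each case $h$ depends on a large parameter $M$, and a positive multiple of $f_h$ has the form $\ell+\delta R_\delta$, with $\delta\to0$ as $M\to\infty$. By Lemma A.5, it suffices to show that $B_j(R)>0$. Below, $e$ and $W$ denote their $L^p$ components.

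*Case $p>2$.* Let $I$ be a short interval around some $t_0\in S$. Take $h=Mh_1$, with $h_1\in\mathcal H$ equal to $1$ on $I$. Then

$$f_h(y,x)=2M\int\rho y+\Psi(y)+x.$$

Thus $N$ is the standardized version of $\int\rho\,\mathbb G$. As $I$ shrinks to $t_0$, mean-square continuity shows that $\Psi(e)$ and $\mathrm E\Psi(\mathbb G)$ both tend to $v(t_0)^2$, uniformly in $\rho$. By (12), $B_1$ and $B_2$ are positive for short $I$.

*Case $p=2$.* Take any $I$ and $h=Mh_1$, so that

$$f_h(y,x)=2M\langle h_1,y\rangle+\|y\|_2^2+x.$$

If $\Sigma$ is the covariance operator of $\mathbb G$, then $e=\Sigma h_1/\langle\Sigma h_1,h_1\rangle^{1/2}$. We show that $h_1\in\mathcal H$ can be taken arbitrarily close to a leading eigenfunction. Then $\|e\|_2^2$ is close to $\nu_1>0$, and (12) gives $B_1>0$, and also $B_2>0$ under (4).

Define the bounded operator $\mathcal Ta=\mathrm E_{G_0}[a(X)\mathbb Z_{G_0}(X)]$ from $L^2(G_0)$ to $L^2(\mathbb R)$. We have $\Sigma=\mathcal T\mathcal T^*$. By Assumption 2, $\mathcal T$ annihilates the constants and the components of $\mathbf s_{\theta_0}$. Its range is therefore the image of the orthogonal complement of $\{1,T_1,\dots,T_k\}$.

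The functions $h'/g$ with $h\in C_c^\infty(S)$ are dense among the centered functions, since a function orthogonal to all of them is constant. Intersecting with a closed subspace of finite codimension preserves density. Hence those with $h\in\mathcal H$ are dense in the above complement. For them $\mathcal T(h'/g)=h$. Thus $\mathcal H$ is dense in the range of $\mathcal T$, which contains the leading eigenfunctions.

*Case $1<p<2$.* Let $J$ be a short open interval centered at $t_0$, with open halves $J_1$ and $J_2$. Choose $h_0,h_1\in\mathcal H$ such that $h_0=zv(t_0)$ on $J$, $h_1>0$ on $J_1$ and $h_1=0$ on $J_2$. Let $I'\subset S$ be a compact interval containing their supports. Put $I=I'\setminus J$ and $h=h_0+Mh_1$. Then

$$\begin{aligned}f_h(y,x)={}&pM^{p-1}\int_{J_1}h_1^{p-1}y+\int_{J_1}\{b(Mh_1,h_0+y)-b(Mh_1,h_0)\}\\&+\int_{J_2}\{|h_0+y|^p-h_0^p\}+\int_{\mathbb R\setminus I'}|y|^p+x.\end{aligned}$$

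The first term defines $\ell$. The sum of the others is convex and satisfies the growth bound of Lemma A.5, uniformly in $M$, by (5). The second term tends to zero as $M\to\infty$.

As $J$ shrinks, $e(t)\to v(t_0)$ and $\mathrm EW(t)^2\to0$, uniformly on $J$. The contributions of the third term to $B_1$ and $B_2$, divided by the length of $J_2$, therefore tend to

$$2\{zv(t_0)\}^p\qquad\text{and}\qquad\{zv(t_0)\}^p.$$

Fix $J$ so that both contributions are positive. The contribution of the fourth term is at most $C\int_{\mathbb R\setminus I'}v^p$ in absolute value, which is negligible for large $I'$. $\square$

Corollary 1 follows from Theorems 1 and 2 by passing to subsequences.

*The examples for (4).* By scaling, it suffices to consider the standard member of each model. For the normal model, $\sum\nu_i=3/(8\sqrt\pi)$. The normalized third Hermite polynomial $a$ gives $\nu_1\ge\|\mathcal Ta\|_2^2=1/(16\sqrt\pi)$. Hence (4) holds when $z^2>5$.

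For the exponential model, $\sum\nu_i=1/4$. The Laguerre polynomials of degrees 2 and 3 are mapped by $\mathcal T$ to $y_2=e^{-t}(t-t^2/2)$ and $y_3=e^{-t}(t-t^2+t^3/6)$. We have $\|y_2\|_2^2=1/16$ and $\langle y_2,y_3\rangle=1/32$. Bessel's inequality shows that the Rayleigh quotient of $\Sigma$ at $y_2$ is at least $5/64$. Hence (4) holds when $z^2>2.2$.

*Proof of Theorem 3.* Now $\xi=0$ in Lemma A.4. Let $N$ denote a standard normal variable.

(b) Take $I$ short around $t_0$, and $h=v(t_0)$ on $I$. Since $\Psi\ge0$, we have $f_h\ge-\Psi(h)$. Therefore

$$\pi_1(f_h)\ge\mathrm P\{\Psi(h+\mathbb G)<\Psi(h)/2\}.$$

As $I$ shrinks, the right-hand side tends to $\mathrm P(|1+N|<2^{-1/2})>0.34$, uniformly in $\rho$.

For (a) and (c), fix $a>0$ and distinct points $t_1,\dots,t_m\in S$. Put $\chi(x)=|a+x|^p-a^p$ and $N_i=\mathbb G(t_i)/v(t_i)$. For small $\delta$, let $J_i$ be the open interval centered at $t_i$ with length $\delta\,v(t_i)^{-p}$. Choose $h\in\mathcal H$ equal to $a\,v(t_i)$ on each $J_i$. Choose a compact interval $I'\subset S$ that contains the support of $h$ and satisfies $\int_{\mathbb R\setminus I'}v^p\le\delta^2$. Put $I=I'\setminus\bigcup_iJ_i$.

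As $\delta\to0$, $f_h(\mathbb G,0)/\delta\to\sum_i\chi(N_i)$ in $L^4$, and likewise for $\mathbb G+\mathbb G^*$. By Lemmas A.4 and A.2,

$$\liminf_n\alpha_{j,n}(\epsilon_n)\ge\pi_j\Big(\sum_i\chi(N_i),\ \sum_i\chi(N_i+N_i^*)\Big).\tag{13}$$

(a) By the Cauchy–Schwarz inequality, $\dot G(t;\theta_0)=o(\sqrt{G_0(t)})$ as $t\downarrow\inf S$. In that limit, for $t_i<t_l$, the correlation of $N_i$ and $N_l$ is

$$\sqrt{G_0(t_i)/G_0(t_l)}+o(1).$$

All correlations can thus be made arbitrarily small. By Lemma A.2, (13) also holds with independent $N_i$.

We next choose $a$ so that

$$\mathrm E\chi(\sqrt2N)>2\,\mathrm E\chi(N).\tag{14}$$

For $1<p<2$, Taylor's formula shows that the difference of the two sides is $6\binom p4a^{p-4}+O(a^{p-6})$ as $a\to\infty$, and $\binom p4>0$. For $p=1$, the two sides are $2\mathrm E(\sqrt2N-a)_+$ and $4\mathrm E(N-a)_+$, whose ratio tends to infinity. So (14) holds for large $a$.

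By the law of large numbers,

$$\mathrm P\Big\{\sum_i\chi(N_i+N_i^*)\le2\sum_i\chi(N_i)\Big\}\to0\qquad\text{as }m\to\infty.$$

By Markov's inequality, the right-hand side of (13) with $j=1$ tends to one.

(c) Take $m=1$ and put $\beta(x)=\mathrm E(N-x)_+$. Since $\mathrm E|x+N|=|x|+2\beta(|x|)$, the standard deviation of $|x+N|$ is at most $1-2\beta(x_0)^2$ whenever $|x|\le x_0$. Choose $a=x_0+z\{1-2\beta(x_0)^2\}$. The event defining $\pi_2$ in (13) then contains $\{|a+N_1|<x_0\}$. Its probability is at least

$$\Phi\big(-z+2z\beta(x_0)^2\big)-\Phi(-2x_0).$$

This exceeds $\alpha$ for large $x_0$, because $\beta(x_0)^2=e^{-x_0^2+o(x_0^2)}$ and $\Phi(-2x_0)\le e^{-2x_0^2}$. $\square$

*Proof of Corollary 2.* If either assertion failed, we could choose margins $\epsilon^{(i)}\to0$ and increasing sample sizes $n_i$, with $\sqrt{n_i}\,\epsilon^{(i)}\ge i$, that contradict Theorem 3(a) or (c). $\square$

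*Proof of Remark 1.* In Lemma A.3, raise the parabolic factor to the power $s+2$. Then $u\in C^{s+1}$ and $|u^{(i)}|\le C\omega^{-i}$ for $i\le s+1$. The measure bound holds with exponent $1/(2s+4)$. In Lemma A.4, choose $\omega_n\to0$ with

$$\epsilon_n^{1/(s+1)}\ll\omega_n\ll(\sqrt n\,\epsilon_n)^{1-r},$$

which is possible when $\epsilon_n=o(n^{-\kappa})$. Then $F_n'-g\to0$ in $C^s$, and $\xi=0$ by the first inequality in (10). The remaining arguments are unchanged. $\square$

### A.5 The percentile test

*Proof of Theorem 4.* For (a) and (b), it suffices to consider sequences $F_n$ with $d_n>0$. We use the notation of Section A.2 and put $y_n=\mathbb G_n+\mathbb G_n^*$. By (6),

$$\sqrt n(\hat d_n^*-d_n)\ge\langle w_n,y_n\rangle.\tag{15}$$

Passing to subsequences, we distinguish two cases.

Suppose first that $\sigma_n\ge n^{-1/2+\eta}$. Then (9) and (15) give

$$\sqrt n(U_3-d_n)/\sigma_n\ge\mathbb E_n\zeta_n+z+o_{\mathrm P}(1).$$

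Hence $\limsup\mathrm P(U_3<d_n)\le\alpha$, which suffices for both (a) and (b).

Suppose now that $\sigma_n<n^{-1/2+\eta}$. By Lemma A.1(a), $\langle w_n,y_n\rangle=O_{\mathrm P}(n^{-1/2+\eta})$. Since $\eta<1/4$, (15) yields $\mathrm P(\hat d_n^*<d_n-n^{-3/4})\to0$. The event $U_3<t$ implies $\mathrm P^*(\hat d_n^*<t)\ge1-\alpha$, so Markov's inequality proves (b).

For (a), Proposition 1 gives $\lambda_n\le Cn^\eta$, and in particular $d_n\to0$. We may assume that $\theta_{F_n}$ converges. By Lemma A.1(c), $y_n$ converges weakly to $\sqrt2\,\mathbb G$, which is almost surely non-zero. We have

$$(\sqrt n\,\hat d_n^*)^p-\lambda_n^p=p\lambda_n^{p-1}\langle w_n,y_n\rangle+\int b(\lambda_nu_{F_n},y_n).$$

The first term on the right is $O_{\mathrm P}(n^{p\eta-1/2})$. By (5), the integral is at least $c\|y_n\|_p^p$ if $p\ge2$. If $1<p<2$, (5) and Hölder's inequality bound it below by

$$c\,\|y_n\|_p^2\,(\lambda_n+\|y_n\|_p)^{p-2}.$$

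In both cases its reciprocal is $O_{\mathrm P}(n^\eta)$. As $(p+1)\eta<1/2$, the integral dominates, and $\mathrm P(\hat d_n^*\le d_n)\to0$. Markov's inequality completes the proof of (a).

Finally, $\sqrt n\,|\hat d_n^*-d_n|\le\|y_n\|_p$, which has bounded mean. Hence $U_3=d_n+O_{\mathrm P}(n^{-1/2})$, and (c) follows. $\square$
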